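# One Uncertain State-Action Pair Makes Safe Policy Improvement Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is *safe* if it does at least as well as a baseline in every model consistent with given error bounds. Petrik, Chow and Ghavamzadeh showed that the best safe policy may be randomized, and that computing it is NP-hard in general but easy when the baseline's transitions are known. We show that the easy case does not survive a *single* uncertain state-action pair, whatever the discount factor and however small the error. With one such pair, the safe policies can form an arbitrary compact set defined by polynomial inequalities. Deciding whether any positive improvement can be guaranteed is then complete for the existential theory of the reals. Unless P = NP, every efficient safe algorithm returns the baseline on some problem in which a constant fraction of the range of returns could be gained safely. In contrast, a given policy can be certified in time $L^{O(k)}$ on inputs of length $L$ with $k$ uncertain pairs. This exponent is optimal under the Exponential Time Hypothesis.

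## 1 Introduction

Before replacing a working strategy with one computed from an estimated model, a decision maker wants assurance that the change will do no harm. Petrik et al. [2016] provide it by maximizing the worst-case *difference* between the returns of the new policy and the baseline, over $\ell_1$ balls around the estimated transitions. They prove that the solution may be randomized and that the problem is NP-hard. When the baseline's actions have no error, it reduces to an ordinary robust Markov decision process (MDP). They ask for better approximation algorithms, and for other tractable kinds of uncertainty.

A natural candidate is uncertainty confined to a few state-action pairs. The known hardness proofs use many pairs, because they store a truth assignment in nature's choices. The strongest related results that we know of are due to Engelen et al. [2026]. Under rectangular uncertainty, they show that comparing two policies is hard for coNP and for a sum-of-square-roots problem. They also show that minimizing one policy's regret against each model's optimal policy is hard for NP, coNP and signed sums of square roots. These reductions use unboundedly many uncertain pairs. Their hardness results for the theory of the reals need coupled uncertainty or a portfolio of policies, and those of Junges et al. [2021] for parametric MDPs use parameters shared between states. Little is known about the shape of the solutions, although robust MDPs with more general uncertainty sets can require irrational probabilities [Grand-Clément, 2026, Proposition 2.8].

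Our main contribution is that one uncertain pair suffices to impose arbitrary polynomial constraints on a safe policy. This is a universality theorem in the spirit of Mnëv [1988] for point configurations and Datta [2003] for Nash equilibria. The key is that the pair plays two roles. Its successor selects the constraint to be tested. Since the process can return to the pair, the same choice also decides whether reaching it is good or bad, which lets nature bound the policy's probabilities from both sides. The main obstacle is that an $\ell_1$ ball allows a jump to *any* mixture of states, and every unintended mixture must be harmless.

After the preliminaries in Section 2, we state the encoding in Section 3 and derive its consequences for the policy class, the performance of efficient algorithms, and the computational complexity. Section 4 describes the construction. The longer proofs are in the appendices.

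## 2 Preliminaries

We consider finite MDPs with known rewards in $[-R_{\max},R_{\max}]$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. An *instance* also specifies a deterministic baseline $\pi_B$, estimated transitions $\widehat P$, and an error function $e$. All data are rational. The uncertainty set is

$$\Xi=\{\xi:\ \|\xi(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \text{ for all }x,a\},$$

where each $\xi(\cdot|x,a)$ is a distribution over all states. A pair $(x,a)$ is *uncertain* if $e(x,a)>0$.

Let $\Pi_R$ be the set of stationary randomized policies, and let $\rho(\pi,\xi)$ be the expected discounted return. The problem of Petrik et al. [2016] is to find

$$\zeta^\star=\max_{\pi\in\Pi_R}\zeta(\pi),\qquad\text{where}\quad \zeta(\pi)=\min_{\xi\in\Xi}\big(\rho(\pi,\xi)-\rho(\pi_B,\xi)\big).$$

A policy is *safe* if $\zeta(\pi)\ge0$.

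Throughout, we fix arbitrary rationals $\gamma\in(0,1)$ and $\varepsilon\in(0,2]$. A *one-pair instance* has discount $\gamma$, at most two actions per state, and exactly one uncertain pair, whose error is $\varepsilon$. For a nonnegative vector $m$, we write $|m|$ for the sum of its entries.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It lies between NP and PSPACE. We use three known facts.

- **(F1)** For some constant $D$, it is $\exists\mathbb R$-hard to decide whether a rational polynomial of degree at most $D$ is positive somewhere on $[0,1]^n$ [Ouaknine and Worrell, 2014, Theorem 7; Schaefer and Štefankovič, 2024].
- **(F2)** A problem is in $\exists\mathbb R$ if its yes-instances are exactly those with a real witness accepted by a polynomial-time algorithm that uses exact arithmetic and comparisons [Erickson et al., 2020].
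- **(F3)** Given $M\ge2$ quadratic polynomials in $q$ variables, their realizable sign patterns can be listed with $M^{O(q)}$ arithmetic operations and comparisons. A sentence $\forall y\in\mathbb R^{q}\,\exists w\in\mathbb R^2\,\Phi$, where $\Phi$ is a Boolean formula with $M$ quadratic inequalities, can be decided within the same bound. For rational data, the bit cost is larger by a factor polynomial in the coefficient length [Renegar, 1992].

## 3 Policy Improvement with One Uncertain Pair

In this section, we show what a single uncertain pair can express. As is usual in universality proofs, we break polynomials into sums and products.

**Definition 1.** A *system* has variables $t_0,\dots,t_n\in[0,1]$, with $n\ge1$, and finitely many constraints of two kinds:

- $\ell(t)\ge0$, where $\ell$ is a homogeneous linear form with rational coefficients of $\ell_1$ norm at most $4$;
- $t_l=t_it_j$, where indices may repeat.

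The constraints must include $t_0-t_i\ge0$ for all $i\ge1$. The *violation* of a constraint is $\max\{0,-\ell(t)\}$ or $|t_l-t_it_j|$, respectively.

The origin solves every system and will represent the baseline. The variable $t_1$ will measure the guaranteed improvement.

**Proposition 2.** *Given a system and a rational $\delta\in[0,1]$, one can construct in polynomial time a one-pair instance with states $A_0,\dots,A_n$ and a family of policies $\pi_t$, $t\in[0,1]^{n+1}$. The number of states is linear in the number of variables and constraints. In each state with two actions, $\pi_t$ leaves the baseline with probability equal to a fixed coordinate of $t$, which in $A_i$ is $t_i$. The following hold.*

**(a)** *If $t$ solves the system, then $\zeta(\pi_t)\ge\Gamma\delta t_1$, where, for an absolute constant $c_0>0$,*

$$\Gamma=c_0\gamma^7\,\frac{R_{\max}}{1-\gamma}\,\min\Big\{1,\frac{\varepsilon}{1-\gamma}\Big\}^2 .$$

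*If also $t\ne0$, then $\rho(\pi_t,\xi)>\rho(\pi_B,\xi)$ for almost every $\xi\in\Xi$.*

**(b)** *Let $\pi\in\Pi_R$ be safe, and let $t_i$ be its probability of leaving the baseline in $A_i$. Then $t$ violates each constraint by at most $\delta t_1$. If $\delta t_1=0$, then $\pi=\pi_t$ and $\zeta(\pi)=0$.*

The construction is in Section 4 and the proof is in Appendix B.

### 3.1 Policy Class

The first theorem shows that the set of safe policies has essentially no structure beyond containing the baseline.

**Theorem 3.** *Let $S\subseteq[0,1]^n$ contain the origin and be defined by finitely many inequalities $H_j(u)\ge0$ with rational polynomials $H_j$. There is a one-pair instance with $n$ marked states such that the probabilities of leaving the baseline in these states give a bijection from the safe policies onto $S$. The bijection sends $\pi_B$ to the origin and has a polynomial inverse. Every safe policy other than $\pi_B$ is strictly better than $\pi_B$ in almost every model.*

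*Proof.* Replace each $H_j$ by $(u_1+\dots+u_n)H_j$. This removes the constant terms and leaves $S$ unchanged, since $0\in S$.

Introduce a variable for every nonconstant monomial in $u$ up to a sufficiently large degree. Define each monomial of degree at least two by a product constraint. The inequalities for $S$ are now homogeneous and linear. So is the equation $t_0=1-\prod_i(1-u_i)$, which we add as two inequalities. Scale all these forms to have norm at most $4$.

Every monomial is at most $\max_iu_i\le t_0$, so adding the constraints $t_i\le t_0$ changes nothing. The solutions of the system are therefore the graph of a polynomial map on $S$. Apply Proposition 2 with $\delta=0$. ∎

**Example 4.** For $S=\{u\in[0,1]:u(2u^2-1)=0\}$, exactly two policies are safe. One is the baseline, and the other plays an action with probability $1/\sqrt2$. Any algebraic number in $(0,1)$ can be forced in the same way. Use its minimal polynomial, and add $u(u-a)(b-u)\ge0$ for a rational interval $[a,b]$ that isolates it.

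The safe set can also be homeomorphic to any finite simplicial complex, with the baseline at any chosen vertex. Use the barycentric coordinates $1-\sum_iu_i,u_1,\dots,u_n$. Require them to be nonnegative, and require their product over each non-face to vanish.

In particular, the baseline can be an isolated safe policy even though another policy dominates it. A method that takes small steps in $\Pi_R$ and keeps each iterate safe cannot leave such a baseline. Even writing down an improvement can be infeasible.

**Theorem 5.** *For every $n$, there is a one-pair instance with $O(n)$ states and polynomial description length in which $\zeta^\star>0$, but every policy with $\zeta(\pi)>0$ uses a probability in $(0,2^{-2^n}]$.*

*Proof.* We use repeated squaring, as in Schaefer and Štefankovič [2024, Lemma 2.7]. Take $\delta=1/8$ and variables $t_0,t_1,u_0,\dots,u_n$. Besides the mandatory constraints, impose

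$$u_0\le t_0/8,\qquad u_{j+1}=u_j^2\quad(j<n),\qquad t_1\le u_j\quad(j\le n).$$

The solution $t_0=1$, $u_j=8^{-2^j}$, $t_1=u_n$ shows that $\zeta^\star>0$.

If $\zeta(\pi)>0$, then Proposition 2(b) gives $t_1>0$, $u_0\le1/4$, and $t_1\le2u_j$ for all $j$. Thus $u_{j+1}\le u_j^2+\delta t_1\le u_j^2+u_{j+1}/2$, so $2u_{j+1}\le(2u_j)^2$. Hence $t_1\le2u_n\le2^{-2^n}$. ∎

### 3.2 Performance Bound

The improvement in Theorem 5 is tiny. The next theorem shows that large improvements are also out of reach.

**Theorem 6.** *For one-pair instances, it is NP-hard to distinguish between the following cases:*

1. *some deterministic policy has $\zeta(\pi)\ge\Gamma/10$;*
2. *the baseline is the only safe policy in $\Pi_R$.*

*Hence, unless P = NP, every polynomial-time algorithm that always returns a safe policy returns $\pi_B$ on some instance with $\zeta^\star\ge\Gamma/10$.*

*Proof.* We start with an observation about Proposition 2(b). If the system contains $t_0=t_0^2$ and $\delta\le1/4$, then

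$$t_1>0\quad\Longrightarrow\quad 1-t_0\le2\delta t_1. \tag{1}$$

Indeed, $t_1\le t_0+\delta t_1$ gives $0<t_1\le2t_0$. Then $t_0(1-t_0)\le\delta t_1\le t_0/2$, so $t_0\ge1/2$, and (1) follows.

Given a 3-CNF formula, take $\delta=1/10$ and a variable $u_l$ for each literal $l$. Besides the mandatory constraints, impose

$$t_0=t_0^2,\qquad t_1\ge t_0,\qquad u_l=u_l^2,\qquad u_l+u_{\neg l}\le t_0,$$

and $u_l+u_{l'}+u_{l''}\ge t_0$ for each clause $l\vee l'\vee l''$. A satisfying assignment gives a 0/1 solution with $t_1=1$, which is case 1.

Conversely, let $\pi$ be safe. If $t_1=0$, then $t$ solves the system exactly, so $t=0$ and $\pi=\pi_B$. Otherwise $t_0\ge0.8$ by (1). Since $u_l(1-u_l)\le0.1$, each $u_l$ is at most $0.2$ or at least $0.8$. Call $l$ true in the second case. Opposite literals sum to at most $1.1$, so they are not both true. Each clause sums to at least $0.7$, so it contains a true literal. An unsatisfiable formula therefore gives case 2. ∎

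When $\gamma\ge1/2$ and $\varepsilon\ge1-\gamma$, the gap is an absolute constant times $R_{\max}/(1-\gamma)$. No improvement exceeds $2R_{\max}/(1-\gamma)$. In this regime, the worst-case additive error of every efficient safe algorithm is thus within a constant factor of that of always returning the baseline. We have not optimized the constant.

### 3.3 Computational Complexity

In this section, we classify both the inner minimization and the full problem by the number of uncertain pairs. The inner problem is tractable when that number is fixed.

**Theorem 7.** *Consider inputs of length $L$ consisting of an instance with at most $k\ge1$ uncertain pairs, a policy $\pi$, and a threshold $\zeta_0$.*

**(a)** *Whether $\zeta(\pi)\ge\zeta_0$ can be decided in time $L^{O(k)}$. For real $\pi$ and $\zeta_0$, the same bound holds for the number of arithmetic operations and comparisons.*

**(b)** *Under the Exponential Time Hypothesis, there is $c>0$ such that for no $k$ can the safety of a deterministic policy be decided in time $O(L^{ck})$.*

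The proof is in Appendix C. The full problem behaves differently: it reaches its final complexity among fixed $k$ at $k=1$.

**Theorem 8.** *For every fixed $k\ge1$, deciding whether $\zeta^\star>0$ in instances with at most $k$ uncertain pairs is $\exists\mathbb R$-complete. Hardness holds for one-pair instances.*

*Proof.* For membership, guess $\pi$ and $\zeta_0>0$, and use Theorem 7(a) and (F2).

For hardness, take a polynomial $H(u)$ as in (F1), scaled so that its coefficients have $\ell_1$ norm at most $1$. Introduce a variable for each monomial of degree $1,\dots,D$. Define each monomial of degree at least two as a shorter one times some $u_i$. Represent the constant monomial by $t_0$, and impose $t_0=t_0^2$. This turns $H$ into a linear form $\widehat H$. Impose $\widehat H\ge t_1$ for a fresh variable $t_1$, add the mandatory constraints, and set $\delta=1/(D+4)$.

If $H(u)>0$ for some $u\in[0,1]^n$, there is a solution with $t_0=1$ and $t_1=H(u)$, so $\zeta^\star>0$.

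Conversely, if $\zeta(\pi)>0$, then $t_1>0$. Let $u$ be the values of the degree-one variables. By (1) and induction on the degree, every monomial variable, including $t_0$, is within $(D+2)\delta t_1$ of the true monomial at $u$. Therefore $H(u)\ge t_1-(D+3)\delta t_1>0$. ∎

## 4 Encoding a System in an MDP

In this section, we construct the instance of Proposition 2. Like earlier reductions [e.g., Engelen et al., 2026], it lets nature audit values named by the policy. Here all the audits pass through one state-action pair.

We scale $R_{\max}$ to $1$ and set

$$\tau=\frac{\gamma}{2(1+\gamma)},\qquad V=\frac1{1-\gamma^2},\qquad \kappa=\frac{\gamma\varepsilon}{2(1-\gamma)+\gamma\varepsilon},\qquad Y=\frac{\kappa V}{1-\tau\kappa}.$$

Note that $\gamma/4\le\tau<1/4$, $\kappa<1$, and $\kappa V\le Y\le2V$.

### 4.1 Switches and Probes

Two states, $o$ and $z$, each have a single action with reward $0$ and are absorbing under $\widehat P$. The action in $z$ is the uncertain pair.

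We describe every other action by a *payoff* $b$ with $|b|\le V$ and nonnegative *weights* $W$ on states, with $|W|\le2\tau$. The action has reward $b/V$. It stays in place with probability $\gamma$, moves to $x'$ with probability $(1-\gamma)W(x')/(2\tau)$, and otherwise moves to $o$. The Bellman equation of such a state simplifies to

$$v(x)=\sum_a\pi(a|x)\,(b_a+W_a\cdot v). \tag{2}$$

There are two kinds of such states, and each state $x$ has a sign $\sigma_x\in\{-1,0,1\}$.

- A **switch** has sign $0$ and two actions. The baseline action has payoff $0$ and weight $\tau$ on $z$. The other action is specified by a pair $(c^+,c^-)\in[-\tau/2,\tau/2]^2$ and, optionally, a *child* switch that has no child itself. Let $w=\tau/2$ if there is a child and $w=0$ otherwise. The action has payoff $Y(c^++c^-)/2$, weight $w$ on the child, and weight $\tau(1-w)+(c^+-c^-)/2$ on $z$.
- A **probe** of sign $\sigma$ has one action. It has payoff $\sigma V$, weights $W$ on switches with $|W|\le\tau$, and weight $\tau(1-|W|)$ on $z$.

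These actions satisfy the bounds on payoffs and weights. The initial state, denoted by $*$, is a probe of sign $0$.

Suppose that the value of $z$ is frozen at $Y\eta$. By (2), the baseline's value at any switch or probe $x$ is $\sigma_xV+\tau Y\eta$. Write the value of $\pi$ as this number plus $Yd_x(\eta)$. The *gain* $d_x$ is affine in $\eta$, and we write $d_x^\pm=d_x(\pm1)$. If $\pi$ leaves the baseline with probability $p$ in a switch $x$, then (2) gives

$$d_x^\pm=p\,(c^\pm+w\,d^\pm_{\mathrm{child}}).$$

For a probe, it gives $d_x=\sum_{x'}W(x')d_{x'}$.

The following lemma describes everything that nature can do. Its proof is in Appendix A.

**Lemma 9.** *Each $\xi\in\Xi$ determines a nonnegative vector $m$ on the switches and probes with $|m|\le1$, and every such vector arises. We have $m_x>0$ exactly when $\xi(x|z)>0$. With $\eta=\sum_xm_x\sigma_x$, every policy satisfies*

$$\rho(\pi,\xi)-\rho(\pi_B,\xi)=Y\Big(d_*(\eta)+\lambda\sum_xm_xd_x(\eta)\Big) \tag{3}$$

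*for some $\lambda=\lambda(\pi,\xi)\ge\tau\kappa/2$.*

By concentrating $m$ on a probe of sign $\sigma$, nature tests that probe's gain at $\eta=\sigma$.

### 4.2 Testing the Constraints

Set

$$\alpha=\tau/2,\qquad\beta=\tau^2/100,\qquad\theta=\delta\kappa\tau^2\beta/1600 .$$

We create the following switches. The fourth column names the probability of leaving the baseline under an arbitrary policy, and the last column defines $\pi_t$.

| Switch | $(c^+,c^-)$ | Child | Probability | Under $\pi_t$ |
|---|---|---|---|---|
| $A_i$, for $0\le i\le n$ | $(\beta,-\beta)$ | none | $a_i$ | $t_i$ |
| $B_i$, for $0\le i\le n$ | $(-\beta,\beta)$ | none | $b_i$ | $t_i$ |
| $K_i^+$, for $i=0,1$ | $(-\beta,\alpha)$ | none | $g_i^+$ | $t_i$ |
| $K_i^-$, for $i=0,1$ | $(\alpha,-\beta)$ | none | $g_i^-$ | $t_i$ |
| a *gate* for each constraint $t_l=t_it_j$ and each $\omega=\pm\alpha$ | $(2\beta,-\beta)$ | $A_j$ if $\omega>0$, otherwise $B_j$ | $p$ | $t_i$ |

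The initial probe has weight $\theta$ on each of $K_1^+$ and $K_1^-$.

We call the following quantities *readable*. In a gate's entry, $\tilde t_j$ is the probability of its child.

$$\begin{aligned}
\text{with sign }+:&\qquad a_i,\quad -b_i,\quad -g_i^+,\quad g_i^-,\quad p(2+\omega\tilde t_j);\\
\text{with sign }-:&\qquad -a_i,\quad b_i,\quad g_i^+,\quad -g_i^-,\quad -p(1+\omega\tilde t_j).
\end{aligned}$$

Each quantity readable with sign $\sigma$ equals $d_x^\sigma/\beta$ for the corresponding switch $x$, multiplied by $1$ or by $\beta/\alpha<1$. With either sign, one of $a_i,b_i$ is readable positively and the other negatively. In the linear terms below, $\tilde t_i$ stands for whichever of the two the coefficient requires.

We use four families of *checks*.

- **(C1)** $a_i-b_i$ with sign $+$, and $b_i-a_i$ with sign $-$.
- **(C2)** $f_i^\sigma$ with sign $\sigma$, and $-f_i^\sigma$ with sign $-\sigma$, for $i=0,1$ and $\sigma=\pm$. Here $f_i^+=a_i-g_i^+$ and $f_i^-=b_i-g_i^-$.
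- **(C3)** $\ell(\tilde t)$ with sign $+$, for each linear constraint.
- **(C4)** For each gate, $p(2+\omega\tilde t_j)-2\tilde t_i-\omega\tilde t_l$ with sign $+$, and $\tilde t_i+\omega\tilde t_l-p(1+\omega\tilde t_j)$ with sign $-$.

A check $\varphi$ of sign $\sigma$ is a nonnegative combination of quantities readable with that sign, with total coefficient at most $4$. So $\varphi+f_0^\sigma/2$ is such a combination with total coefficient at most $5$. We create a probe $x$ of sign $\sigma$ whose weights are these coefficients times $\tau/5$, with the extra factor $\beta/\alpha$ where needed. Then $|W|\le\tau$ and

$$d_x^\sigma=\frac{\tau\beta}{5}\Big(\varphi+\frac{f_0^\sigma}2\Big). \tag{4}$$

This completes the construction.

The term $f_0^\sigma/2$ vanishes under $\pi_t$, but it puts weight at least $\tau/10$ on $K_0^\sigma$. As a result, the probe's gain rises steeply when $\eta$ moves away from $\sigma$. This makes nature's unintended mixtures harmless.

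## 5 Conclusion

We showed that robust baseline regret minimization passes from an ordinary robust MDP to an $\exists\mathbb R$-complete problem when one baseline action becomes uncertain. At that point the safe set can have arbitrary topology, and efficient safe algorithms must miss large improvements unless P = NP. Limiting the number of uncertain pairs helps to certify a policy, but not to find one.

Our results concern stationary policies and $\ell_1$ balls over all successors, as in the original formulation, and the construction uses both features. It remains to understand **1)** policies with memory, which can remember the probe they came through, and **2)** uncertain pairs whose successors are known to lie in a small set.

## A Proof of Lemma 9

The admissible rows at $z$ stay at $z$ with probability $1-|\mu|$ and move to other states according to a vector $\mu\ge0$ with $|\mu|\le\varepsilon/2$. For any policy, the Bellman equation at $z$ is therefore

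$$v(z)=\nu\cdot v,\qquad \nu=\frac{\gamma\mu}{1-\gamma+\gamma|\mu|}.$$

Here $\nu$ ranges over all nonnegative vectors with $|\nu|\le\kappa$. Since $v(o)=0$, we drop the coordinate $o$ from $\nu$. Define

$$m=\frac{1-\tau\kappa}{\kappa(1-\tau|\nu|)}\,\nu .$$

As $|\nu|$ increases from $0$ to $\kappa$, the mass $|m|$ increases from $0$ to $1$. So $m$ has the claimed range and support.

Let $y_B$ and $y_\pi$ be the values of $z$ under the two policies. The equation $y_B=\sum_x\nu_x(\sigma_xV+\tau y_B)$ gives $y_B=Y\eta$.

Let $T_x$ be the slope of the value of $\pi$ at $x$ as a function of the frozen value of $z$. By (2), $0\le T_x\le2\tau<1$ and $T_*\ge\tau(1-\tau)\ge\tau/2$. The actual values satisfy

$$v_\pi(x)-v_{\pi_B}(x)=Yd_x(\eta)+T_x(y_\pi-y_B). \tag{5}$$

Summing (5) with weights $\nu$ gives

$$y_\pi-y_B=\frac{Y\,\nu\cdot d(\eta)}{1-\nu\cdot T}.$$

Substituting this into (5) at $x=*$ proves (3), with

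$$\lambda=\frac{T_*}{1-\nu\cdot T}\cdot\frac{\kappa(1-\tau|\nu|)}{1-\tau\kappa}\ge\frac{\tau\kappa}2 .\qquad∎$$

## B Proof of Proposition 2

The claims about size and about the form of $\pi_t$ follow from the construction.

**Part (a).** Let $t$ be a solution, and consider $\pi_t$. All its switch probabilities are at most $t_0$. From the table, every switch has $d_x^++d_x^-\ge0$ and $d_x^\pm\ge-2\beta t_0$. Since $d_x$ is affine and $d_x(0)\ge0$, every switch satisfies

$$d_x(\eta)\ge-2\beta t_0|\eta|\qquad\text{for }|\eta|\le1. \tag{6}$$

Checks (C1), (C2) and (C4) equal zero, and checks (C3) are nonnegative. By (4), a probe $x$ of sign $\sigma\ne0$ has $d_x^\sigma\ge0$. Its weight on $K_0^\sigma$ is at least $\tau/10$, and its total weight on switches is at most $\tau$. Hence

$$d_x^{-\sigma}\ge\frac{\tau}{10}\alpha t_0-2\tau\beta t_0=(5-2\tau)\beta t_0\ge4\beta t_0 .$$

Interpolating between $\eta=\sigma$ and $\eta=-\sigma$, every such probe satisfies

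$$d_x(\eta)\ge2\beta t_0(1-|\eta|). \tag{7}$$

Finally, $d_*(\eta)=\theta(\alpha-\beta)t_1\ge0$ for all $\eta$.

Now take any $m$ as in Lemma 9. Let $m_+$ and $m_-$ be its masses on the probes of sign $+$ and $-$, and let $m_0$ be its mass on the switches. By (6) and (7),

$$\sum_xm_xd_x(\eta)\ge2\beta t_0\big[(m_++m_-)(1-|\eta|)-|\eta|\,m_0\big]. \tag{8}$$

Since $\eta=m_+-m_-$, we have $m_++m_-\ge|\eta|$ and $1-|\eta|\ge m_0$. So the bracket is nonnegative, and (3) gives

$$\zeta(\pi_t)\ge Y\theta(\alpha-\beta)t_1\ge\frac{\kappa^2\tau^5V}{640000}\,\delta t_1 .$$

The form of $\Gamma$ follows from

$$\tau\ge\frac\gamma4,\qquad V\ge\frac1{2(1-\gamma)},\qquad \kappa\ge\frac\gamma3\min\Big\{1,\frac\varepsilon{1-\gamma}\Big\}.$$

If $t\ne0$, then $t_0>0$. For almost every $\xi$, the row at $z$ has full support, so $m_+,m_->0$. Then $m_++m_->|\eta|$ and $1-|\eta|>m_0$, and the right side of (8) is positive.

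**Part (b).** Let $\pi$ be safe, and set

$$t_i=a_i,\qquad s=g_1^++g_1^-,\qquad\Delta=\delta\tau s/160 .$$

Note that $|d_*(\eta)|\le\theta\alpha s$ for $|\eta|\le1$.

*Every check is almost nonnegative.* Concentrate $m$ on the probe $x$ of a check $\varphi$ of sign $\sigma$. Safety and (3) give $d_x^\sigma\ge-\theta\alpha s/\lambda\ge-\theta s/\kappa$. By (4) and the definition of $\theta$,

$$\varphi+f_0^\sigma/2\ge-\Delta/2. \tag{9}$$

Let $E=\max\{|f_0^+|,|f_0^-|\}$. One of the checks (C2) equals $-E$, so (9) gives $-E+E/2\ge-\Delta/2$. Thus $E\le\Delta$. Using (9) again, every check satisfies $\varphi\ge-\Delta$.

In particular, $|a_i-b_i|\le\Delta$ and $|f_i^\pm|\le\Delta$. Therefore $s\le2t_1+3\Delta\le2t_1+s/2$, so $s\le4t_1$ and

$$40\Delta/\tau\le\delta t_1. \tag{10}$$

*Linear constraints.* Replacing every $\tilde t_i$ by $t_i$ changes a check in (C3) or (C4) by at most $4\Delta$. Hence $\ell(t)\ge-5\Delta\ge-\delta t_1$.

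*Product constraints.* For a gate, put $r=\omega(t_l-t_it_j)$. After the same replacement, its two checks give

$$(p-t_i)(2+\omega t_j)-r\ge-5\Delta,\qquad r-(p-t_i)(1+\omega t_j)\ge-5\Delta. \tag{11}$$

Multiply the first inequality by $1+\omega t_j>0$ and the second by $2+\omega t_j$, and add. This gives $r\ge-5\Delta(3+2\omega t_j)\ge-20\Delta$. The bound holds for both $\omega=\alpha$ and $\omega=-\alpha$. So by (10),

$$|t_l-t_it_j|\le20\Delta/\alpha=40\Delta/\tau\le\delta t_1 .$$

*The exact case.* If $\delta t_1=0$, then $\Delta=0$ by (10). Thus $b_i=t_i$, $g_i^\pm=t_i$, and $r=0$ for every gate. Then (11) forces $p=t_i$, so $\pi=\pi_t$. Also $\theta s=0$, so taking $m=0$ in (3) shows that $\zeta(\pi)\le0$. Since $\pi$ is safe, $\zeta(\pi)=0$. ∎

## C Proof of Theorem 7

**Part (a).** Number the uncertain pairs $1,\dots,k$, and let $\Xi_j$ be the ball of pair $j$. For $y\in\mathbb R^k$, let $v_\pi[y]$ solve the Bellman equations of $\pi$ with the expected next-state value after pair $j$ replaced by $y_j$. This vector is affine in $y$, and its coefficients are found by solving linear systems. If $y_j=\xi_j\cdot v_\pi[y]$ for all $j$, then $v_\pi[y]$ is the value function of $\pi$ under $\xi$. Conversely, every $\xi$ has such a $y$.

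Call $(y,y')$ *realizable* if for each $j$ there is $\xi_j\in\Xi_j$ with

$$(y_j,y'_j)=\big(\xi_j\cdot v_\pi[y],\ \xi_j\cdot v_{\pi_B}[y']\big).$$

By rectangularity, $\zeta(\pi)$ is the minimum of $p_0\cdot(v_\pi[y]-v_{\pi_B}[y'])$ over the realizable pairs.

For $w\in\mathbb R^2$, let $h=w_1v_\pi[y]+w_2v_{\pi_B}[y']$. By separation in the plane, $(y,y')$ is not realizable exactly when some $j$ and $w$ satisfy

$$w_1y_j+w_2y'_j<\min_{\xi_j\in\Xi_j}\xi_j\cdot h .$$

A minimizer is obtained by moving as much mass as the ball allows from the largest entries of $h$ to a smallest one [e.g., Jaksch et al., 2010]. It depends only on the ordering of the entries. The ordering is determined by the signs of the differences $h(x)-h(x')$, which are quadratic in the $2k+2$ variables $(y,y',w)$. By (F3), we can list $L^{O(k)}$ orderings that include all that occur. This gives lists $\mathcal L_j\subseteq\Xi_j$ that contain a minimizer for every $(y,y',w)$.

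Thus $\zeta(\pi)\ge\zeta_0$ is equivalent to

$$\forall y,y'\ \exists w:\quad p_0\cdot(v_\pi[y]-v_{\pi_B}[y'])\ge\zeta_0\ \ \vee\ \ \bigvee_j\bigwedge_{\xi_j\in\mathcal L_j}\big(w_1y_j+w_2y'_j<\xi_j\cdot h\big).$$

To obtain an exponent linear in $k$, we shorten the formula. It suffices to describe the minimum with polynomially many atoms on each cell of a suitable partition, as follows.

For fixed $(y,y')$, consider the planar points $q_x=(v_\pi[y](x),v_{\pi_B}[y'](x))$, so that $h(x)=w\cdot q_x$. As $w$ varies, only $O(L^2)$ orderings occur. This family of orderings is determined by the signs of the coordinates of the vectors $q_x-q_{x'}$ and of the determinants of pairs of these vectors, since these signs fix their directions' cyclic order. They are the signs of $O(L^4)$ polynomials of degree at most two in $(y,y')$.

List their $L^{O(k)}$ realizable sign patterns by (F3). For each pattern, restrict the sentence above to the $(y,y')$ with that pattern, and keep in $\mathcal L_j$ only the $O(L^2)$ minimizers that the pattern needs. Each restricted sentence has $L^{O(1)}$ quadratic atoms, so (F3) decides it with $L^{O(k)}$ operations. The total cost is $L^{O(k)}$.

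**Part (b).** Under the Exponential Time Hypothesis, there is $c'>0$ such that Subset Sum on $n$ integers of polynomial length cannot be solved in time $O(2^{c'n})$. This follows from the sparsification lemma [Impagliazzo et al., 2001] and the textbook reduction from 3-SAT.

We use the usual split-and-list step [cf. Pătraşcu and Williams, 2010]. Split the integers into $k$ groups of nearly equal size, and list the subset sums of each. We must decide whether one can pick $b_j\in\Lambda_j$, for $j=1,\dots,k$, with $\sum_jb_j=N$, where each list has at most $2^{\lceil n/k\rceil}$ elements. By shifting the lists and $N$, we may assume that there are integers $c_j$ with

$$0<c_1<\Lambda_1<c_2<\dots<c_k<\Lambda_k,$$

where the inequalities apply to every element of a list.

Let $\Lambda_0=\{0\}$, $U=\max\Lambda_k$, $M=U^2+1$, and $\ell_j(b)=\sum_{i=1}^j(b-c_i)$. For $b\in\Lambda_i$ and $j\ne i$, we have $\ell_i(b)-\ell_j(b)\ge1$. Define affine functions of $y\in\mathbb R^k$ by $D_0=0$ and

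$$\begin{aligned}
D_b(y)&=M\ell_i(b)+b^2-by_i+b\sum_jy_j\qquad(b\in\Lambda_i,\ i\ge1),\\
D_*(y)&=-M\sum_j\ell_j(y_j)-2N\sum_jy_j+N^2-\tfrac12 .
\end{aligned}$$

For independent random elements $b_1,\dots,b_k$ of $\bigcup_{i\ge0}\Lambda_i$, put $\bar y_j=\mathbb E b_j$ and

$$\Psi=D_*(\bar y)+\sum_j\mathbb E\,D_{b_j}(\bar y).$$

We bound the three groups of terms in $\Psi$.

- The terms containing $M$ contribute at least $M\sum_j\Pr(b_j\notin\Lambda_j)$.
- The terms $b^2-by_i$ contribute at least $\sum_j\big(\operatorname{Var}b_j-U^2\Pr(b_j\notin\Lambda_j)\big)$.
- The remaining terms equal $(\sum_j\bar y_j-N)^2-\frac12$.

Hence

$$\Psi\ge\sum_j\Pr(b_j\notin\Lambda_j)+\mathbb E\Big(\sum_jb_j-N\Big)^2-\frac12 .$$

If there is no solution, then $\Psi\ge1/2$ for all distributions. If there is one, the corresponding point masses give $\Psi=-1/2$.

We realize $\Psi$ with payoffs and weights as in (2). The bound on payoffs can be ignored, since rescaling all rewards does not affect safety. Create the state $o$, copies $z_1,\dots,z_k$ of the uncertain state $z$, a state for each $b\in\Lambda_1\cup\dots\cup\Lambda_k$, and an initial state $*$. Let $y$ denote the vector of values of $z_1,\dots,z_k$, and let $\iota>0$ be small.

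The baseline action has payoff $b/\kappa$ in state $b$ and payoff $0$ in $*$. In both cases it has weight $\iota$ on each $z_j$. The policy $\pi$ takes a second action, whose payoff and weights add $\iota^2D_b(y)/\kappa$ to the right side of (2) in state $b$, and $\iota^3D_*(y)$ in state $*$. The weights are valid for small $\iota$.

For any $\xi$, we have $y_j=\nu_j\cdot v$, where $\nu_j$ is the discounted distribution of the first state outside $\{z_1,\dots,z_k\}$ reached from $z_j$. As in Appendix A, $|\nu_j|\le\kappa$, and all such vectors can be chosen independently. Let $b_j$ equal $b$ with probability $\nu_j(b)/\kappa$, and $0$ with the remaining probability.

Under both policies, $y=\bar y+O(\iota)$. Subtracting their equations gives

$$y_j^\pi-y_j^B=\iota^2\,\mathbb E D_{b_j}(y^\pi)+O(\iota^3)+O(\iota)\,\|y^\pi-y^B\|_\infty .$$

Thus $y_j^\pi-y_j^B=\iota^2\big(\mathbb ED_{b_j}(\bar y)+O(\iota)\big)$, and

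$$\rho(\pi,\xi)-\rho(\pi_B,\xi)=\iota\sum_j(y_j^\pi-y_j^B)+\iota^3D_*(y^\pi)=\iota^3\big(\Psi+O(\iota)\big).$$

The implied constants are uniform in $\xi$ and polynomial in $k$, $U$ and $N$. So for a suitable $\iota$ of polynomial bit length, $\pi$ is safe exactly when there is no solution.

The instance has length $L\le2^{O(n/k)}\operatorname{poly}(n)$. For a sufficiently small absolute $c>0$ and any $k\ge1/c$, an $O(L^{ck})$ algorithm would solve Subset Sum in time $O(2^{c'n})$. For $k<1/c$, the bound $O(L^{ck})$ is sublinear, which is too little time to read the input. ∎
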